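\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{\overline{tr}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\mathsf{H}}
\newcommand{\Endremark}{\hfill$\diamondsuit$}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp Matrix Entropy Inequalities on Finite Groups, and Quantum Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy factorisation and strong data processing inequalities measure how much information a Markov kernel destroys. Their optimal constants are known for few kernels, and for fewer still when the functions take matrix values. We determine them when a uniform element of an arbitrary finite group $G$ is replaced by its coset modulo a random subgroup $L$ whose law is invariant under conjugation. In every matrix dimension the indicator of a normal subgroup is extremal, and the factorisation constant is the minimum of $\E\log|LN:N|/\log|G:N|$ over proper normal subgroups $N$. The formula appears to be new even for real-valued functions. We draw three consequences. (i) For every primitive permutation group of degree $n$, the optimal subadditivity constant of the matrix entropy is $n\log n/\log|G|$. This extends the sharp permanent inequality of Bristiel and Caputo to all primitive groups and, as a trace inequality, to matrix entries. (ii) For the coset kernels above, the largest Holevo quantity of the output, given that of the input, is explicit and is attained by classical ensembles. (iii) Without the classification of finite simple groups, every primitive group has a base of size at most $1+(1+\log\log_2 n)\log|G|/\log n$, which is Pyber's bound up to a factor of order $\log\log n$.
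\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An \emph{entropy factorisation inequality} bounds the entropy of a function by an average of its conditional entropies. Read in the opposite direction, it is a \emph{strong data processing inequality}: a given Markov kernel can retain only a fixed fraction of the information in its input \cite{Rag16}. The basic example is the subadditivity of entropy under a product measure, which underlies the entropy method for concentration. Away from product measures, optimal constants are hard to find. For a uniform permutation of $n$ points, Carlen, Lieb and Loss proved subadditivity with constant $2$ \cite{CLL06}. The optimal constant $n\log n/\log n!$ was found much later by Bristiel and Caputo \cite{BC24}, who thereby settled a conjecture on permanents \cite{CLL06,Sam08}.

Chen and Tropp extended subadditivity under product measures to matrix-valued functions \cite{CT14}. Cheng and Hsieh then began the study of Sobolev-type inequalities for these matrix entropies \cite{CH19}. Their log-Sobolev inequality for $d\times d$ matrices carries a defect $\log d$, and they asked whether its constants are optimal. They also introduced the contraction coefficient of the Holevo quantity of a quantum ensemble under a classical Markov kernel, and showed that it is equivalent to a matrix entropy factorisation constant. This coefficient is a supremum over non-commuting states, so knowledge of the classical constant gives only a lower bound for it. One would like to know its value, and whether quantum ensembles can retain more information than classical ones.

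In this paper we answer both questions for a class of kernels attached to an arbitrary finite group. The input is a uniform group element, and the output is its coset modulo a random subgroup. We assume only that the law of the subgroup is invariant under conjugation. The class contains coordinate erasures of uniform product measures, all random quotients of finite abelian groups, uniform block shuffles of a deck of cards, and the observation of a random group element at one random point of a set on which the group acts.

\subsection{Our Results}
Throughout, $G$ is a non-trivial finite group, $X$ is uniform on $G$, and $L$ is an independent random subgroup with a conjugation-invariant law. Put
\begin{equation}\label{eq:theta}
\theta\triangleq\min_{N\trianglelefteq G,\ N\neq G}\frac{\E\log|LN:N|}{\log|G:N|}.
\end{equation}
If $G$ is simple, then $\theta=\E\log|L|/\log|G|$. Our contributions fall into two parts.

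\begin{enumerate}
\item We prove matrix functional inequalities whose constants do not depend on the matrix dimension.
\begin{itemize}
\item For every function $\bm f$ from $G$ to the positive semi-definite $d\times d$ matrices,
\begin{equation}\label{eq:intro}
\theta\,\Ent(\bm f(X))\leq\E\big[\Ent(\bm f(X)\,|\,L,XL)\big],
\end{equation}
and $\theta$ is optimal for every $d$ (Theorem~\ref{theo:factor}). This is one case of a variational principle that gives the optimal defect for every choice of the constant (Theorem~\ref{theo:main}). Matrix $\Phi$-Sobolev inequalities without a defect follow for $\Phi(u)=u\log u$ and $\Phi(u)=u^q$, $1<q\leq2$ (Corollary~\ref{coro:Sobolev}).

\item For every primitive, or more generally quasiprimitive, group of permutations of $n$ points, the matrix entropy is subadditive with the optimal constant $n\log n/\log|G|$ (Theorem~\ref{theo:primitive}). The dual statement is a sharp trace inequality (Theorem~\ref{theo:trace}). For sums $\sum_i\bm A_{i,X(i)}$ with centred rows and a uniform permutation $X$, it gives the matrix Bernstein exponent of independent sums up to a factor $1+O(1/\log n)$ (Corollary~\ref{coro:Bernstein}).

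\item The case $d=1$ gives sharp inequalities for orbit sizes in quasiprimitive groups and for products with conjugate subgroups in simple groups. These yield bounds on base sizes and product decompositions that are optimal up to an iterated logarithm, and do not use the classification of finite simple groups (Corollaries~\ref{coro:base} and~\ref{coro:growth}).
\end{itemize}

\item We apply the variational principle to quantum ensembles. For the kernel $X\mapsto(L,XL)$, the contraction coefficient of the Holevo quantity is exactly $1-\theta$. We also find the largest output Holevo quantity under any bound on the input Holevo quantity, and show that classical ensembles attain it (Theorem~\ref{theo:Holevo}). A sharp entropy inequality for states averaged over subgroups follows as well (Proposition~\ref{prop:twirl}).
\end{enumerate}

\subsection{Prior work}

\begin{enumerate}
\item For $d=1$, the cases of \eqref{eq:intro} in which $G$ is a symmetric group and $L$ permutes a uniform subset of fixed size are due to Bristiel and Caputo \cite{BC24}. Brascamp--Lieb constants for homomorphisms of finite groups, which correspond to normal subgroups $L$, are known to be attained on subgroups \cite{Chr13,BJ22}. We know of no earlier formula for non-normal subgroups of a general finite group.

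\item For matrices, \eqref{eq:intro} is known when $L$ is a uniformly chosen factor of a direct product \cite{CT14}. Inequalities uniform in $d$ hold in great generality, with constants estimated through indices or mixing times \cite{LaR22,GR22,GJLL22}, but those estimates do not identify the optimal constants. Wang and Gohari evaluate matrix $\Phi$-contraction coefficients for several sources, and give examples in which a matrix coefficient exceeds the scalar one \cite{WG26}.

\item Our proof takes two copies of an extremiser and changes variables. This device goes back to work on Gaussian extremisers \cite{Lie90,GN14}. On finite abelian groups, splitting two variables into their difference and its fibres is central to the proof of Marton's conjecture \cite{GGMT25}, and Lau and Nair use it for inequalities of Brascamp--Lieb type \cite{LN24}. In a non-abelian group the same change of variables replaces $L$ by $XLX^{-1}$, which depends on the input. The point of our argument is that this subgroup is nevertheless independent of $X$. We also need a limiting argument in which the matrix dimension is unbounded.
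\end{enumerate}

Section~\ref{sec:prelim} fixes notation and recalls the facts that we use. Section~\ref{sec:ineq} proves the variational principle and the functional inequalities. Section~\ref{sec:cq} treats quantum ensembles, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We introduce matrix entropies in Section~\ref{sec:notation}, the Holevo quantity in Section~\ref{sec:Holevo}, and the group-theoretic setting in Section~\ref{sec:groups}.

\subsection{Notation}\label{sec:notation}

Logarithms are natural unless a base is shown, and $[n]\triangleq\{1,\ldots,n\}$. We write $\mathbb M_d^{\rm sa}$ and $\mathbb M_d^+$ for the Hermitian and the positive semi-definite $d\times d$ matrices, $\Tr$ for the trace, and $\tr\triangleq d^{-1}\Tr$. A \emph{state} is a positive semi-definite matrix of trace one. Its von Neumann entropy is $S(\bm\rho)\triangleq-\Tr\bm\rho\log\bm\rho$. The Shannon entropy is denoted by $\Sh$. All random variables take finitely many values.

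For a continuous convex function $\Phi$ on $[0,\infty)$ and a random matrix $\bm Z\in\mathbb M_d^+$, the \emph{matrix $\Phi$-entropy} \cite{CT14} is
\[
H_\Phi(\bm Z)\triangleq\tr\big[\E\Phi(\bm Z)-\Phi(\E\bm Z)\big].
\]
The same quantity under the conditional law given $Y$ is written $H_\Phi(\bm Z|Y)$, so that
\begin{equation}\label{eq:total}
H_\Phi(\bm Z)=\E\big[H_\Phi(\bm Z|Y)\big]+H_\Phi\big(\E[\bm Z|Y]\big).
\end{equation}
For $\Phi(u)=u\log u$ we write $\Ent$ in place of $H_\Phi$. This functional is homogeneous of degree one.

\subsection{The Holevo Quantity}\label{sec:Holevo}

Let a finite-dimensional quantum system $B$ be in a random state $\bm\rho$, and let $U,V$ be random variables on the same probability space. Define
\[
I(U;B|V)\triangleq\E\,S\big(\E[\bm\rho|V]\big)-\E\,S\big(\E[\bm\rho|U,V]\big).
\]
For constant $V$ this is the \emph{Holevo quantity} $I(U;B)$. We use four standard properties (see e.g.\ \cite{Wat18}).
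\begin{enumerate}
\item[(I1)] $I(U,U';B|V)=I(U;B|V)+I(U';B|U,V)$.
\item[(I2)] If $U,U'$ are independent given $V$, and $BB'$ is in the state $\bm\rho_U\otimes\bm\sigma_{U'}$, then
\[
I(U,U';BB'|V)=I(U;B|V)+I(U';B'|V).
\]
\item[(I3)] If $T,U$ are independent given $V$, then $I(U;B|T,V)\geq I(U;B|V)$.
\item[(I4)] $0\leq I(U;B)\leq\Sh(U)$, and $I(U;B)$ does not increase when a quantum channel, such as a partial trace or a measurement, is applied to $B$.
\end{enumerate}
The first two follow from the definition. Property (I3) is the convexity of the Holevo quantity in the states for a fixed prior. It follows from the joint convexity of the relative entropy $(\bm A,\bm B)\mapsto\Tr\bm A(\log\bm A-\log\bm B)$.

The \emph{fidelity} $F(\bm\rho,\bm\sigma)\triangleq\|\sqrt{\bm\rho}\sqrt{\bm\sigma}\|_1$ of two states is multiplicative under tensor products. By Uhlmann's theorem it is the largest overlap of a purification of $\bm\rho$ with a fixed purification of $\bm\sigma$. It satisfies the Fuchs--van de Graaf inequalities
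\begin{equation}\label{eq:FvdG}
1-F(\bm\rho,\bm\sigma)\leq\tfrac12\|\bm\rho-\bm\sigma\|_1\leq\sqrt{1-F(\bm\rho,\bm\sigma)^2}.
\end{equation}
In particular, the optimal test between $\bm\rho$ and $\bm\sigma$ has error probabilities whose sum is at most $F(\bm\rho,\bm\sigma)$.

\subsection{Random Subgroups}\label{sec:groups}

We call a random subgroup $L$ of $G$ \emph{invariant} if $gLg^{-1}$ has the same law as $L$ for every $g\in G$. A uniformly chosen conjugate of a fixed subgroup is invariant, and so is every random subgroup of an abelian group. For $\bm f:G\to\mathbb M_d^+$ and a subgroup $\ell$, put
\[
\bm f_\ell(x)\triangleq\frac1{|\ell|}\sum_{h\in\ell}\bm f(xh),
\]
and abbreviate $H_\Phi(\bm f(X))$ to $H_\Phi(\bm f)$. If $\E_L$ denotes the expectation over $L$, then Eq.~\eqref{eq:total} reads
\begin{equation}\label{eq:split}
\E\big[H_\Phi(\bm f(X)|L,XL)\big]=H_\Phi(\bm f)-\E_LH_\Phi(\bm f_L).
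\end{equation}

A transitive group of permutations of $[n]$, $n\geq2$, is \emph{quasiprimitive} if every normal subgroup other than $\{1\}$ is transitive. Every primitive group is quasiprimitive, and so is every transitive simple group.

\section{Matrix Functional Inequalities}\label{sec:ineq}

The variational principle is proved in Section~\ref{sec:main}. The factorisation and $\Phi$-Sobolev inequalities are deduced in Section~\ref{sec:factor}. Section~\ref{sec:perm} specialises them to permutation groups, and Section~\ref{sec:scalar} gives consequences for the structure of finite groups.

\subsection{The Variational Principle}\label{sec:main}

An \emph{ensemble on $G$} is a family $\bm\rho=(\bm\rho_x)_{x\in G}$ of states of the same finite dimension. Fix $s\in\mathbb R$, let $B$ be in the state $\bm\rho_X$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(\bm\rho)\triangleq I(XL;B|L)-s\,I(X;B)=(1-s)\,I(X;B)-I(X;B|L,XL).
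\end{equation}
From two ensembles $\bm\rho,\bm\sigma$ on $G$ we form new ones by
\[
(\bm\rho\otimes\bm\sigma)_x\triangleq\bm\rho_x\otimes\bm\sigma_x,\qquad
(\bm\sigma^r)_x\triangleq\bm\sigma_{rx},\qquad
(\bm\rho\star\bm\sigma)_r\triangleq\frac1{|G|}\sum_{x\in G}\bm\rho_x\otimes\bm\sigma_{rx}.
\]
The main step compares $\Gamma$ on these ensembles.

\begin{prop}[Doubling Inequality]\label{prop:doubling}
If $L$ is invariant, then any two ensembles on $G$ satisfy
\begin{equation}\label{eq:doubling}
\Gamma(\bm\rho)+\Gamma(\bm\sigma)\leq\Gamma(\bm\rho\star\bm\sigma)+\frac1{|G|}\sum_{r\in G}\Gamma(\bm\rho\otimes\bm\sigma^r).
\end{equation}
\end{prop}

\begin{proof}
Let $X,R,L$ be independent, with $X$ and $R$ uniform on $G$, and put $X'\triangleq RX$. Then $X,X',L$ are independent too, and $X'$ is uniform. Let $BB'$ be in the state $\bm\rho_X\otimes\bm\sigma_{X'}$. The pairs $(X,X')$ and $(R,X)$ determine each other, so (I2) and (I1) give
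\begin{equation}\label{eq:global}
I(X;B)+I(X';B')=I(R;BB')+I(X;BB'|R).
\end{equation}
The first term on the right is the Holevo quantity of $\bm\rho\star\bm\sigma$. The second is the average over $r$ of the Holevo quantities of $\bm\rho\otimes\bm\sigma^r$.

Given $(L,XL,X'L)$, the elements $X$ and $X'$ are independent and uniform on their cosets. Hence
\begin{align}
I(X;B|L,XL)+I(X';B'|L,X'L)&=I(R,X;BB'|L,XL,X'L)\notag\\
&=I(R;BB'|L,XL,X'L)+I(X;BB'|R,L,XL).\label{eq:local}
\end{align}
In the last term we dropped $X'L=R\cdot XL$, which is determined by the other conditions. That term is the average over $r$ of the conditional term in \eqref{eq:Gamma} for $\bm\rho\otimes\bm\sigma^r$.

To bound the remaining term of \eqref{eq:local}, put
\[
T\triangleq(L,XL),\qquad L'\triangleq XLX^{-1}.
\]
As products of subsets of $G$,
\[
L'=(XL)(XL)^{-1},\qquad RL'=(X'L)(XL)^{-1},\qquad X'L=(RL')(XL).
\]
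Thus $(L,XL,X'L)$ and $(T,L',RL')$ determine each other. The pair $(T,L')$ is a function of $(X,L)$, so it is independent of $R$. Consequently $T$ and $R$ are independent given $(L',RL')$, and (I3) yields
\begin{equation}\label{eq:forget}
I(R;BB'|L,XL,X'L)=I(R;BB'|T,L',RL')\geq I(R;BB'|L',RL').
\end{equation}

By invariance, the conditional law of $L'$ given $(X,R)$ is always the law of $L$. Therefore $L'$ is independent of $(X,R)$, and
\[
\E[\bm\rho_X\otimes\bm\sigma_{RX}\,|\,R,L']=(\bm\rho\star\bm\sigma)_R.
\]
It follows that the right-hand side of \eqref{eq:forget} is exactly the conditional term in \eqref{eq:Gamma} for $\bm\rho\star\bm\sigma$. Multiplying \eqref{eq:global} by $1-s$, subtracting \eqref{eq:local} and using \eqref{eq:forget}, we obtain \eqref{eq:doubling}.
\end{proof}

Proposition~\ref{prop:doubling} shows that tensor products of nearly optimal ensembles are nearly optimal. High tensor powers behave classically, and this leads to our main result.

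\begin{theo}[Variational Principle for Matrix Entropy]\label{theo:main}
Let $L$ be an invariant random subgroup of a finite group $G$, let $s\in\mathbb R$, and put
\[
D(s)\triangleq\max_{N\trianglelefteq G}\big\{\E\log|G:LN|-s\log|G:N|\big\}.
\]
Then for every $d\geq1$ and every $\bm f:G\to\mathbb M_d^+$,
\begin{equation}\label{eq:main}
\E_L\Ent(\bm f_L)\leq s\,\Ent(\bm f)+D(s)\,\tr\E\bm f(X).
\end{equation}
Equality holds for $\bm f=\mathbf 1_N\bm I$, where $N$ is any normal subgroup attaining the maximum.
\end{theo}

\begin{proof}
Let $\Gamma_*$ be the supremum of $\Gamma$ over ensembles on $G$ of all finite dimensions. It is finite by (I4). We first show that
\begin{equation}\label{eq:sup}
\Gamma_*\leq D(s).
\end{equation}

Write $\delta(\bm\rho)\triangleq\Gamma_*-\Gamma(\bm\rho)\geq0$. Proposition~\ref{prop:doubling} says that
\[
\delta(\bm\rho\star\bm\sigma)+\frac1{|G|}\sum_{r\in G}\delta(\bm\rho\otimes\bm\sigma^r)\leq\delta(\bm\rho)+\delta(\bm\sigma).
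\]
Every term on the left is non-negative. Keeping only the term $r=1$ gives
\begin{equation}\label{eq:tensor}
\delta(\bm\rho\otimes\bm\sigma)\leq|G|\big(\delta(\bm\rho)+\delta(\bm\sigma)\big).
\end{equation}
Moreover, for $a,b\in G$, the translate $(\bm\rho_{axb})_x$ has the same value of $\Gamma$ as $\bm\rho$. Indeed, the map $x\mapsto axb$ preserves the uniform measure and sends the left cosets of $L$ to those of $b^{-1}Lb$, which has the law of $L$.

Choose ensembles $\bm\rho^{(j)}$ with $\delta(\bm\rho^{(j)})\to0$, and set
\[
\bm\tau^{(j)}_x\triangleq\bigotimes_{a,b\in G}\bm\rho^{(j)}_{axb}.
\]
For each fixed $k\geq1$, finitely many applications of \eqref{eq:tensor} give
\begin{equation}\label{eq:powers}
\lim_{j\to\infty}\Gamma\big((\bm\tau^{(j)})^{\otimes k}\big)=\Gamma_*.
\end{equation}
After passing to a subsequence, all the fidelities $F(\bm\tau^{(j)}_x,\bm\tau^{(j)}_y)$ converge, say to $F_\infty(x,y)$. Multiplicativity of the fidelity shows that $F_\infty(axb,ayb)=F_\infty(x,y)$ for all $a,b\in G$. By Lemma~\ref{lemm:copies}, the condition $F_\infty(x,y)=1$ defines an equivalence relation. It is preserved by left and right multiplication, so its classes are the cosets of a normal subgroup $N$.

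We now apply the second part of Lemma~\ref{lemm:copies} to both terms of \eqref{eq:Gamma}. If $X$ is uniform on $G$, then $\Sh(XN)=\log|G:N|$. If $X$ is uniform on a left coset of a subgroup $\ell$, then $\Sh(XN)=\log|\ell N:N|$. There are finitely many such cosets, so letting $k\to\infty$ in \eqref{eq:powers} yields
\[
\Gamma_*=(1-s)\log|G:N|-\E\log|LN:N|=\E\log|G:LN|-s\log|G:N|.
\]
This proves \eqref{eq:sup}.

Next let $\bm f\neq\bm0$ be arbitrary. By homogeneity we may assume $\Tr\E\bm f(X)=1$. The block-diagonal matrices
\[
\bm\rho_x\triangleq\frac1{|G|}\bigoplus_{a\in G}\bm f(ax)
\]
are then states. Left translations preserve the uniform measure and commute with $\bm f\mapsto\bm f_\ell$. Summing over the blocks, we get
\[
I(X;B)=d\,\Ent(\bm f),\qquad I(XL;B|L)=d\,\E_L\Ent(\bm f_L).
\]
Since $\tr\E\bm f(X)=1/d$, the inequality $\Gamma(\bm\rho)\leq D(s)$ is \eqref{eq:main}.

Finally, if $\bm f=\mathbf 1_N\bm I$, then $\bm f_\ell$ is a multiple of $\mathbf 1_{\ell N}\bm I$ with the same mean as $\bm f$. Hence $\Ent(\bm f)=\log|G:N|\cdot\tr\E\bm f(X)$ and $\Ent(\bm f_\ell)=\log|G:\ell N|\cdot\tr\E\bm f(X)$, which gives the equality case.
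\end{proof}

\subsection{Entropy Factorisation and Matrix \texorpdfstring{$\Phi$}{Phi}-Sobolev Inequalities}\label{sec:factor}

The least $s$ for which the defect $D(s)$ vanishes is $1-\theta$.

\begin{theo}[Sharp Matrix Entropy Factorisation]\label{theo:factor}
Let $L$ be an invariant random subgroup of a non-trivial finite group $G$, and define $\theta$ by Eq.~\eqref{eq:theta}. For every $d\geq1$ and every $\bm f:G\to\mathbb M_d^+$,
\begin{equation}\label{eq:factor}
\theta\,\Ent(\bm f)\leq\E\big[\Ent(\bm f(X)|L,XL)\big],
\qquad\text{equivalently}\qquad
\E_L\Ent(\bm f_L)\leq(1-\theta)\Ent(\bm f).
\end{equation}
For each $d$, the constant $\theta$ is the largest possible.
\end{theo}

\begin{proof}
The two forms are equivalent by \eqref{eq:split}. Since $|G:N|=|G:LN|\,|LN:N|$, we have
\[
D(1-\theta)=\max_{N\trianglelefteq G}\big\{\theta\log|G:N|-\E\log|LN:N|\big\}=0.
\]
The maximum is attained by any $N\neq G$ that attains the minimum in \eqref{eq:theta}. Theorem~\ref{theo:main} therefore gives \eqref{eq:factor}, with equality for the function $\mathbf 1_N\bm I$, whose entropy is positive.
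\end{proof}

\begin{remark}\label{rem:examples}
Let $G$ be the symmetric group on $[n]$, and let $L$ consist of the permutations supported on a uniform $k$-element subset, where $2\leq k\leq n$. The ratio in \eqref{eq:theta} equals $1$ for the alternating group. For the Klein group, when $n=4$, it is $\log2/\log6$ if $k=2$ and $1$ otherwise. The minimum is thus attained at $N=\{1\}$, and
\[
\theta=\frac{\log k!}{\log n!}.
\]
So the scalar constant of \cite{BC24} holds in every matrix dimension.
\Endremark
\end{remark}

\begin{remark}\label{rem:invariance}
Invariance cannot be omitted. Let $G$ be dihedral of order $2m$ with $m$ an odd prime, and let $L$ be generated by one of two fixed distinct reflections, each chosen with probability $1/2$. Formula \eqref{eq:theta} gives $\log2/\log(2m)$. However, the cosets are the edges of a cycle of length $2m$. Perturbing a constant function by the slowest Fourier mode of this cycle shows that the factorisation constant is at most $\sin^2(\pi/2m)$, which is smaller for large $m$.
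\Endremark
\end{remark}

Consider the random walk that, at rate one, multiplies its position on the right by a uniform element of an independent copy of $L$. Its semigroup $(\mathsf P_t)_{t\geq0}$ has generator $\bm f\mapsto\E_L\bm f_L-\bm f$ and Dirichlet form
\[
\mathcal E(\bm f,\bm g)\triangleq\tr\E\big[\big(\bm f(X)-\bm f_L(X)\big)\bm g(X)\big].
\]

\begin{coro}[Matrix $\Phi$-Sobolev Inequalities]\label{coro:Sobolev}
Keep the assumptions of Theorem~\ref{theo:factor}, and let $\Phi(u)=u\log u$ or $\Phi(u)=u^q$ with $1<q\leq2$. Every function $\bm f$ from $G$ to the positive-definite $d\times d$ matrices satisfies
\[
\theta\,H_\Phi(\bm f)\leq\E\big[H_\Phi(\bm f(X)|L,XL)\big]\leq\mathcal E\big(\bm f,\Phi'(\bm f)\big),
\qquad
H_\Phi(\mathsf P_t\bm f)\leq\mathrm e^{-\theta t}H_\Phi(\bm f).
\]
\end{coro}

\begin{proof}
For $u\log u$ the first inequality is Theorem~\ref{theo:factor}. For $1<q<2$, apply that theorem to $\bm f+z\bm I$ and integrate over $z>0$ using Lemma~\ref{lemm:power}. The case $q=2$ follows by continuity.

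Convexity of $\tr\Phi$ gives $\tr[\Phi(\bm f)-\Phi(\bm f_\ell)]\leq\tr[(\bm f-\bm f_\ell)\Phi'(\bm f)]$ pointwise, and averaging proves the second inequality. The decay estimate follows because the time derivative of $H_\Phi(\mathsf P_t\bm f)$ is $-\mathcal E(\mathsf P_t\bm f,\Phi'(\mathsf P_t\bm f))$.
\end{proof}

We do not claim that $\theta$ is optimal for the power functions or for the decay rate.

\subsection{Primitive Permutation Groups}\label{sec:perm}

In this subsection $G$ is a quasiprimitive group of permutations of $[n]$, and
\[
p\triangleq\frac{n\log n}{\log|G|}.
\]

\begin{theo}[Sharp Subadditivity for Quasiprimitive Groups]\label{theo:primitive}
For every $d\geq1$ and every $\bm f:G\to\mathbb M_d^+$,
\begin{equation}\label{eq:subadd}
\sum_{i=1}^n\Ent\big(\E[\bm f(X)|X(i)]\big)\leq p\,\Ent(\bm f).
\end{equation}
Equality holds when $\bm f$ is supported on one element of $G$.
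\end{theo}

\begin{proof}
Let $L$ be the stabiliser of a uniform point $i\in[n]$. It is invariant, and its left cosets are the level sets of $x\mapsto x(i)$. A normal subgroup $N\neq\{1\}$ is transitive, so $LN=G$ and the ratio in \eqref{eq:theta} equals $1$. For $N=\{1\}$ the ratio is $\log(|G|/n)/\log|G|$. Thus $1-\theta=p/n$, and \eqref{eq:subadd} is the second form of \eqref{eq:factor}. If $\bm f$ is supported on one element, both sides equal $n\log n\cdot\tr\E\bm f(X)$.
\end{proof}

By the usual duality between entropy inequalities and Brascamp--Lieb inequalities, developed for matrices in \cite{BSW23}, we obtain a trace inequality.

\begin{theo}[Matrix Permanent Inequality]\label{theo:trace}
Let $G$ be quasiprimitive on $[n]$. For all $\bm M,\bm A_{ij}\in\mathbb M_d^{\rm sa}$,
\begin{equation}\label{eq:trace}
\E\Tr\exp\Big(\bm M+\sum_{i=1}^n\bm A_{i,X(i)}\Big)
\leq\Tr\exp\bigg(\bm M+\frac1p\sum_{i=1}^n\log\Big(\frac1n\sum_{j=1}^n\mathrm e^{p\bm A_{ij}}\Big)\bigg).
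\end{equation}
No smaller positive number can replace $p$, even for $d=1$.
\end{theo}

\begin{proof}
Denote the left-hand side by $Z$. Put
\[
\bm f(x)\triangleq Z^{-1}\exp\Big(\bm M+\sum_i\bm A_{i,x(i)}\Big),\qquad
\bm f_i(j)\triangleq\E[\bm f(X)|X(i)=j],\qquad
\bm C_i\triangleq\frac1n\sum_j\mathrm e^{p\bm A_{ij}}.
\]
The matrix $\bm\sigma\triangleq\E\bm f(X)$ is a state. Each $X(i)$ is uniform, so $\bm\sigma=n^{-1}\sum_j\bm f_i(j)$ for every $i$. Expanding $\E\Tr\bm f\log\bm f$ gives
\begin{equation}\label{eq:logZ}
\log Z=\Tr\bm\sigma\bm M+\sum_i\frac1n\sum_j\Tr\bm f_i(j)\bm A_{ij}-d\,\Ent(\bm f)+S(\bm\sigma).
\end{equation}
Joint convexity of the relative entropy gives
\[
\frac1n\sum_j\Tr\bm f_i(j)\big(\log\bm f_i(j)-p\bm A_{ij}\big)\geq\Tr\bm\sigma(\log\bm\sigma-\log\bm C_i).
\]
Equivalently,
\[
\frac pn\sum_j\Tr\bm f_i(j)\bm A_{ij}\leq d\,\Ent\big(\bm f_i(X(i))\big)+\Tr\bm\sigma\log\bm C_i.
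\]
Substituting into \eqref{eq:logZ} and using Theorem~\ref{theo:primitive}, we find
\[
\log Z\leq\Tr\bm\sigma\Big(\bm M+\frac1p\sum_i\log\bm C_i\Big)+S(\bm\sigma).
\]
The Gibbs variational inequality $\Tr\bm\sigma\bm W+S(\bm\sigma)\leq\log\Tr\mathrm e^{\bm W}$ now proves \eqref{eq:trace}.

For optimality, take $d=1$, $M=0$ and $A_{ii}=0$, and let $A_{ij}\to-\infty$ for $i\neq j$. With $p'>0$ in place of $p$, the inequality becomes $|G|^{-1}\leq n^{-n/p'}$. This forces $p'\geq p$.
\end{proof}

\begin{remark}
Since $n^{n/p}=|G|$, the case $d=1$ of \eqref{eq:trace} says that every array of non-negative numbers satisfies
\[
\sum_{g\in G}\prod_{i=1}^na_{i,g(i)}\leq\prod_{i=1}^n\Big(\sum_{j=1}^na_{ij}^p\Big)^{1/p}.
\]
Equality holds both for the identity matrix and for the matrix of ones. For the symmetric group this is the permanent inequality of \cite{BC24} at the critical exponent.
\Endremark
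\end{remark}

With $p=1$, the right-hand side of \eqref{eq:trace} is the bound for sums of independent matrices that follows from Lieb's concavity theorem \cite{Tro15}. Tail estimates built on that bound therefore carry over, with their exponents divided by $p$. We record one of them.

\begin{coro}[Matrix Bernstein Inequality]\label{coro:Bernstein}
Let $G$ be quasiprimitive on $[n]$. Suppose that $\bm A_{ij}\in\mathbb M_d^{\rm sa}$ satisfy $\sum_j\bm A_{ij}=\bm0$ for every $i$, and that $\lambda_{\max}(\bm A_{ij})\leq b$ for all $i,j$, where $b>0$. Put $v\triangleq\lambda_{\max}\big(n^{-1}\sum_{i,j}\bm A_{ij}^2\big)$. Then for $t>0$,
\[
\Pr\bigg\{\lambda_{\max}\Big(\sum_{i=1}^n\bm A_{i,X(i)}\Big)\geq t\bigg\}\leq d\exp\bigg(-\frac{t^2}{2p\,(v+bt/3)}\bigg).
\]
\end{coro}

\begin{proof}
We may assume $v>0$. For $0<z<3/b$, the Bernstein bound on the matrix cumulant generating function \cite[Lemma 6.6.2]{Tro15} states that
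\[
\log\Big(\frac1n\sum_j\mathrm e^{z\bm A_{ij}}\Big)\preceq\psi(z)\,\frac1n\sum_j\bm A_{ij}^2,
\qquad\psi(z)\triangleq\frac{z^2/2}{1-bz/3}.
\]
Apply Theorem~\ref{theo:trace} to the matrices $(z/p)\bm A_{ij}$ with $\bm M=\bm0$. By Markov's inequality, the probability is at most $d\exp\big((\psi(z)v-zt)/p\big)$. Choose $z=t/(v+bt/3)$.
\end{proof}

For the symmetric group, $p=1+O(1/\log n)$, so the coefficient of $v$ tends to its value $2$ for independent sums. The corresponding coefficient in the combinatorial Bernstein inequality of \cite{MJC14} is $12$.

\subsection{Consequences for Finite Groups}\label{sec:scalar}

We now take $d=1$ and apply the inequalities to indicator functions. A \emph{base} of a permutation group is a set of points whose pointwise stabiliser is trivial. A base of a group $G$ of degree $n$ has at least $\log|G|/\log n$ points, since an element of $G$ is determined by its values on the base.

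\begin{coro}[Orbits and Bases]\label{coro:base}
Let $G$ be quasiprimitive on $[n]$, and put $\beta\triangleq\log|G|/\log n$. The orbits $Q(i)$ of any subgroup $Q$ of $G$ satisfy
\begin{equation}\label{eq:orbits}
\frac1n\sum_{i=1}^n\log|Q(i)|\geq\frac{\log|Q|}{\beta},
\end{equation}
with equality for $Q=G$. Consequently, every non-identity element of $G$ moves at least $n/\beta$ points, and $G$ has a base of size at most
\[
\beta\,(1+\log\log_2n)+1.
\]
\end{coro}

\begin{proof}
For $f=\mathbf 1_Q$, the function $j\mapsto\E[f(X)|X(i)=j]$ is a multiple of the indicator of $Q(i)$. Theorem~\ref{theo:primitive} therefore gives
\[
\sum_{i=1}^n\log\frac n{|Q(i)|}\leq\frac n\beta\log\frac{|G|}{|Q|},
\]
which is \eqref{eq:orbits}. A non-identity element has a power of prime order, and that power moves no additional points. Applying \eqref{eq:orbits} to the group generated by this power shows that it moves at least $n/\beta$ points.

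To build a base, start from $Q=G$ and repeatedly replace $Q$ by the stabiliser in $Q$ of a point in a largest orbit. By \eqref{eq:orbits} and the orbit--stabiliser theorem, each step multiplies $\log|Q|$ by at most $1-1/\beta\leq\mathrm e^{-1/\beta}$. After $\lceil\beta\log\log_2n\rceil$ steps, we have
\[
\log_2|Q|\leq\frac{\log_2|G|}{\log_2n}=\beta.
\]
Each further step at least halves the order of a non-trivial $Q$. At most $\beta$ more points therefore suffice.
\end{proof}

\begin{coro}[Products of Conjugate Subgroups]\label{coro:growth}
Let $G$ be a non-abelian finite simple group, let $\ell\neq\{1\}$ be a subgroup, and put $\theta=\log|\ell|/\log|G|$. For every non-empty $A\subseteq G$ there is a $g\in G$ such that
\begin{equation}\label{eq:growth}
|A\,g\ell g^{-1}|\geq|A|^{1-\theta}|G|^\theta.
\end{equation}
Moreover, $G$ is a product of at most $2\lceil\theta^{-1}\log\log_2|G|\rceil$ conjugates of $\ell$.
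\end{coro}

\begin{proof}
Let $L$ be a uniform conjugate of $\ell$, and let $f=\mathbf 1_A$. The function $f_L$ has the same mean as $f$ and is supported on $AL$. By Jensen's inequality, $\Ent(f_L)\geq\E f(X)\cdot\log(|G|/|AL|)$. Theorem~\ref{theo:factor} thus gives
\[
\E_L\log\frac{|G|}{|AL|}\leq(1-\theta)\log\frac{|G|}{|A|},
\]
and some conjugate satisfies \eqref{eq:growth}.

Start from $A=\{1\}$ and apply \eqref{eq:growth} $k=\lceil\theta^{-1}\log\log_2|G|\rceil$ times. The resulting product $A$ of $k$ conjugates satisfies $\log_2(|G|/|A|)\leq(1-\theta)^k\log_2|G|<1$. Hence $|A|>|G|/2$, which implies $AA=G$.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:growth} is optimal, as a one-element set shows. The iterated logarithms in the two corollaries can be replaced by constants if one uses the classification of finite simple groups. For bases of primitive groups this was Pyber's conjecture, whose proof was completed in \cite{DHM18}. For products it was a conjecture of Liebeck, Nikolov and Shalev \cite{LNS10}, proved in \cite{GLPS24,Lif24}. The interest of our bounds is that their proofs use no group theory beyond the definitions.
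\Endremark
\end{remark}

\section{Entropic Inequalities for Classical-Quantum Ensembles}\label{sec:cq}

We return to the evolution of ensembles studied by Cheng and Hsieh \cite{CH19}. A label $X$ with law $\mu$ is attached to a system $B$ in the state $\bm\rho_X$. A Markov kernel $K$ turns $X$ into $Y$, and the evolved ensemble consists of the states $\E[\bm\rho_X|Y=y]$. The Holevo quantities before and after the evolution are $I(X;B)$ and $I(Y;B)$. Define
\[
\eta(\mu,K)\triangleq\sup_{I(X;B)>0}\frac{I(Y;B)}{I(X;B)},\qquad
\Psi(t)\triangleq\sup_{I(X;B)\leq t}I(Y;B)\quad(t\geq0),
\]
where the suprema run over ensembles of all finite dimensions. The first quantity is the contraction coefficient of \cite{CH19}, taken over all dimensions. The second is the information bottleneck curve with a quantum memory. An ensemble is \emph{classical} if its states commute.

\begin{theo}[Exact Contraction of the Holevo Quantity]\label{theo:Holevo}
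Let $\mu$ be uniform on a non-trivial finite group $G$. Let $K$ send $X$ to $Y=(L,XL)$, where $L$ is an independent invariant random subgroup. For $N\trianglelefteq G$, put
\[
a_N\triangleq\log|G:N|,\qquad b_N\triangleq\E\log|G:LN|.
\]
Then
\[
\eta(\mu,K)=\max_{N\neq G}\frac{b_N}{a_N}=1-\theta,
\qquad
\Psi(t)=\max\Big\{\sum_Nw_Nb_N:\ \sum_Nw_Na_N\leq t\Big\},
\]
where $w$ ranges over the probability distributions on the normal subgroups of $G$. Both suprema are attained by classical ensembles.
\end{theo}

\begin{proof}
Let $B$ be the classical register $(N,XN)$, where $N$ is drawn from $w$ independently of $(X,L)$. Then $I(X;B)=\sum_Nw_Na_N$ and $I(Y;B)=\sum_Nw_Nb_N$. Thus classical ensembles achieve both stated values.

For an arbitrary ensemble, the independence of $L$ and $X$ gives $I(Y;B)=I(XL;B|L)$. By \eqref{eq:sup},
\[
I(Y;B)\leq s\,I(X;B)+D(s),\qquad D(s)=\max_N(b_N-sa_N).
\]
The choice $s=1-\theta$ shows that $\eta(\mu,K)\leq1-\theta$. We also get $\Psi(t)\leq\inf_{s\geq0}\{st+D(s)\}$. By linear programming duality, this infimum equals the stated maximum over $w$.
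\end{proof}

\begin{remark}
Theorem~\ref{theo:primitive} can be read as a Shearer inequality with quantum side information. Let $W$ have an arbitrary law on a quasiprimitive group $G$ of degree $n$, and let $B$ be in a state $\bm\rho_W$. Write $\Sh(U|B)\triangleq\Sh(U)-I(U;B)$. For $\bm f(x)=|G|\Pr\{W=x\}\,\bm\rho_x$ we have
\[
d\,\Ent(\bm f)=\log|G|-\Sh(W|B),\qquad
d\,\Ent\big(\E[\bm f(X)|X(i)]\big)=\log n-\Sh(W(i)|B).
\]
The constant terms in \eqref{eq:subadd} cancel, leaving
\[
\frac{\Sh(W|B)}{\log|G|}\leq\frac1n\sum_{i=1}^n\frac{\Sh(W(i)|B)}{\log n}.
\]
Measured as a fraction of its maximum, the uncertainty about an average coordinate is at least the uncertainty about the whole permutation.
\Endremark
\end{remark}

Finally, we consider ensembles that are orbits of a single state, as in the transference method of \cite{GJL20}. For a finite-dimensional unitary representation $\bm U$ of $G$ and a subgroup $\ell$, let
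\[
\mathcal T_\ell(\bm\rho)\triangleq\frac1{|\ell|}\sum_{h\in\ell}\bm U_h\,\bm\rho\,\bm U_h^\dagger.
\]

\begin{prop}[Entropy of Subgroup Averages]\label{prop:twirl}
Let $L$ be an invariant random subgroup of a non-trivial finite group $G$. For every finite-dimensional unitary representation and every state $\bm\rho$,
\begin{equation}\label{eq:twirl}
\E_L\,S\big(\mathcal T_L(\bm\rho)\big)\geq(1-\theta)\,S(\bm\rho)+\theta\,S\big(\mathcal T_G(\bm\rho)\big).
\end{equation}
The constant $\theta$ is optimal for the regular representation.
\end{prop}

\begin{proof}
For $\bm f(x)=\bm U_x\bm\rho\,\bm U_x^\dagger$ we have $\bm f_\ell(x)=\bm U_x\mathcal T_\ell(\bm\rho)\bm U_x^\dagger$. Hence
\[
d\,\Ent(\bm f)=S(\mathcal T_G(\bm\rho))-S(\bm\rho),\qquad
d\,\Ent(\bm f_\ell)=S(\mathcal T_G(\bm\rho))-S(\mathcal T_\ell(\bm\rho)),
\]
and \eqref{eq:twirl} follows from Theorem~\ref{theo:factor}.

In the regular representation, let $\bm\rho$ be the diagonal state that is uniform on a normal subgroup $N$ attaining the minimum in \eqref{eq:theta}. The three entropies in \eqref{eq:twirl} are $\log|LN|$, $\log|N|$ and $\log|G|$, so equality holds.
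\end{proof}

Since $\bm U\otimes\bm I$ is again a representation, \eqref{eq:twirl} remains valid when the system is entangled with a finite-dimensional reference. By Remark~\ref{rem:examples}, for instance, symmetrising a state of $n$ qudits over a random set of $k\geq2$ of them produces, on average, at least a fraction $\log k!/\log n!$ of the entropy produced by full symmetrisation. This holds for every local dimension.

\section{Conclusions}\label{sec:concl}

We have determined the optimal matrix entropy factorisation constant, and the optimal defect for every other constant, for the uniform measure on a finite group and the cosets of an invariant random subgroup. The answer is a finite formula over normal subgroups. It is the same in every matrix dimension, so for these kernels quantum ensembles retain no more information than classical ones. The proof uses only general properties of the Holevo quantity and the fidelity, together with the independence of $X$ and $XLX^{-1}$.

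Two questions lie beyond this argument. First, we have not decided whether the classical and quantum contraction coefficients agree for every finite Markov kernel. Remark~\ref{rem:invariance} shows that our explicit formula fails without invariance, but it does not separate the two coefficients. Second, it would be interesting to remove the iterated logarithms from Corollaries~\ref{coro:base} and~\ref{coro:growth} without using the classification.

\appendix

\section{Miscellaneous Lemmas}\label{app}

\begin{lemm}[Classical Limit of Tensor Powers]\label{lemm:copies}
Let $\mathcal X$ be a finite set. For each $j\geq1$, let $(\bm\tau_x^{(j)})_{x\in\mathcal X}$ be states of a common finite dimension, which may depend on $j$. Suppose that
\[
F(\bm\tau^{(j)}_x,\bm\tau^{(j)}_y)\to F_\infty(x,y)\qquad\text{for all }x,y\in\mathcal X.
\]
Then $F_\infty(x,y)=1$ defines an equivalence relation on $\mathcal X$. Let $X$ have any fixed law on $\mathcal X$, let $[X]$ be its equivalence class, and let $B_{j,k}$ be in the state $(\bm\tau_X^{(j)})^{\otimes k}$. Then
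\[
\lim_{k\to\infty}\ \limsup_{j\to\infty}\ \big|I(X;B_{j,k})-\Sh([X])\big|=0.
\]
\end{lemm}

\begin{proof}
By \eqref{eq:FvdG}, $F_\infty(x,y)=1$ holds exactly when $\|\bm\tau_x^{(j)}-\bm\tau_y^{(j)}\|_1\to0$. This is an equivalence relation by the triangle inequality.

For the upper bound, fix $k$. Properties (I1) and (I4) give
\[
I(X;B_{j,k})\leq\Sh([X])+I(X;B_{j,k}|[X]).
\]
Fix a class $C$ of positive probability and a point $x_0\in C$. By Uhlmann's theorem, the states $(\bm\tau_x^{(j)})^{\otimes k}$, $x\in C$, have purifications $\phi_x$ with
\[
|\langle\phi_x,\phi_{x_0}\rangle|=F(\bm\tau_x^{(j)},\bm\tau_{x_0}^{(j)})^k\to1\qquad(j\to\infty).
\]
By (I4), the Holevo quantity conditional on $X\in C$ is at most the entropy of the corresponding mixture of the pure states $\phi_x$. This mixture has rank at most $|C|$, and its largest eigenvalue tends to $1$. Its entropy therefore tends to $0$. Hence $\limsup_jI(X;B_{j,k})\leq\Sh([X])$ for every $k$.

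For the lower bound, we may assume that there are at least two classes. Choose $\gamma<1$ larger than $F_\infty(x,y)$ for all inequivalent $x,y$, and put $m\triangleq\lfloor k/|\mathcal X|^2\rfloor$. Assign to each unordered inequivalent pair $\{x,y\}$ its own $m$ tensor factors. On these factors perform the optimal test between $(\bm\tau_x^{(j)})^{\otimes m}$ and $(\bm\tau_y^{(j)})^{\otimes m}$. For large $j$, both of its error probabilities are at most $\gamma^m$.

Output the class of an element that wins all its tests, or an arbitrary class if there is no such element. With probability at least $1-|\mathcal X|\gamma^m$, the true element $X$ wins all its tests. In that event every element of another class has lost a test, so the output is $[X]$. Fano's inequality and (I4) now give
\[
\liminf_{j\to\infty}I(X;B_{j,k})\geq\Sh([X])-\varepsilon_k,
\]
where $\varepsilon_k$ depends only on $k$, $\gamma$ and $|\mathcal X|$, and tends to $0$ as $k\to\infty$.
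\end{proof}

\begin{lemm}[Power Entropies as Mixtures]\label{lemm:power}
For $1<q<2$ there is a constant $c_q>0$ such that, with $\Phi(u)=u^q$, every random matrix $\bm Z\in\mathbb M_d^+$ satisfies
\[
H_\Phi(\bm Z)=c_q\int_0^\infty\Ent(\bm Z+z\bm I)\,z^{q-2}\,\mathrm dz.
\]
\end{lemm}

\begin{proof}
The integral $\int_0^\infty z^{q-2}(u+z)^{-1}\,\mathrm dz$ converges for $u>0$, and by scaling it is a multiple of $u^{q-2}$. Choose $c_q$ so that $c_q$ times this integral equals $\Phi''(u)$. Integrating twice from $u=1$ and using Tonelli's theorem gives, for $u\geq0$,
\[
u^q=1+q(u-1)+c_q\int_0^\infty\Big[(u+z)\log\frac{u+z}{1+z}-u+1\Big]z^{q-2}\,\mathrm dz.
\]
The bracket differs from $(u+z)\log(u+z)$ by an affine function of $u$, and affine functions contribute nothing to a matrix entropy. Applying the identity to the finitely many eigenvalues of the values of $\bm Z$ and of $\E\bm Z$ proves the claim.
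\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ22} J.~Bennett and E.~Jeong, \emph{Fourier duality in the Brascamp--Lieb inequalities}, Math. Proc. Cambridge Philos. Soc. \textbf{173} (2022).

\bibitem{BSW23} M.~Berta, D.~Sutter and M.~Walter, \emph{Quantum Brascamp--Lieb dualities}, Comm. Math. Phys. \textbf{401} (2023); arXiv:1909.02383.

\bibitem{BC24} A.~Bristiel and P.~Caputo, \emph{Entropy inequalities for random walks and permutations}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024).

\bibitem{CLL06} E.~Carlen, E.~H.~Lieb and M.~Loss, \emph{An inequality of Hadamard type for permanents}, Methods Appl. Anal. \textbf{13} (2006).

\bibitem{CT14} R.~Y.~Chen and J.~A.~Tropp, \emph{Subadditivity of matrix $\varphi$-entropy and concentration of random matrices}, Electron. J. Probab. \textbf{19} (2014); arXiv:1308.2952.

\bibitem{CH19} H.-C.~Cheng and M.-H.~Hsieh, \emph{Matrix Poincar\'e, $\Phi$-Sobolev inequalities, and quantum ensembles}, J. Math. Phys. \textbf{60} (2019); arXiv:1506.06801.

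\bibitem{Chr13} M.~Christ, \emph{The optimal constants in H\"older--Brascamp--Lieb inequalities for discrete Abelian groups}, arXiv:1307.8442.

\bibitem{DHM18} H.~Duyan, Z.~Halasi and A.~Mar\'oti, \emph{A proof of Pyber's base size conjecture}, Adv. Math. \textbf{331} (2018).

\bibitem{GJL20} L.~Gao, M.~Junge and N.~LaRacuente, \emph{Fisher information and logarithmic Sobolev inequality for matrix-valued functions}, Ann. Henri Poincar\'e \textbf{21} (2020); arXiv:1807.08838.

\bibitem{GJLL22} L.~Gao, M.~Junge, N.~LaRacuente and H.~Li, \emph{Complete order and relative entropy decay rates}, arXiv:2209.11684.

\bibitem{GR22} L.~Gao and C.~Rouz\'e, \emph{Complete entropic inequalities for quantum Markov chains}, Arch. Ration. Mech. Anal. \textbf{245} (2022); arXiv:2102.04146.

\bibitem{GN14} Y.~Geng and C.~Nair, \emph{The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages}, IEEE Trans. Inform. Theory \textbf{60} (2014).

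\bibitem{GLPS24} N.~Gill, N.~Lifshitz, L.~Pyber and E.~Szab\'o, \emph{Initiating the proof of the Liebeck--Nikolov--Shalev conjecture}, preprint (2024).

\bibitem{GGMT25} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao, \emph{On a conjecture of Marton}, Ann. of Math. \textbf{201} (2025).

\bibitem{LaR22} N.~LaRacuente, \emph{Quasi-factorization and multiplicative comparison of subalgebra-relative entropy}, arXiv:1912.00983.

\bibitem{LN24} C.~W.~Lau and C.~Nair, \emph{An entropic inequality in finite Abelian groups analogous to the unified Brascamp--Lieb inequality and the entropy power inequality}, Proc. IEEE Int. Symp. Inform. Theory (2024).

\bibitem{Lie90} E.~H.~Lieb, \emph{Gaussian kernels have only Gaussian maximizers}, Invent. Math. \textbf{102} (1990).

\bibitem{LNS10} M.~W.~Liebeck, N.~Nikolov and A.~Shalev, \emph{A conjecture on product decompositions in simple groups}, Groups Geom. Dyn. \textbf{4} (2010).

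\bibitem{Lif24} N.~Lifshitz, \emph{Completing the proof of the Liebeck--Nikolov--Shalev conjecture}, preprint (2024).

\bibitem{MJC14} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell and J.~A.~Tropp, \emph{Matrix concentration inequalities via the method of exchangeable pairs}, Ann. Probab. \textbf{42} (2014); arXiv:1201.6002.

\bibitem{Rag16} M.~Raginsky, \emph{Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels}, IEEE Trans. Inform. Theory \textbf{62} (2016).

\bibitem{Sam08} A.~Samorodnitsky, \emph{An upper bound for permanents of nonnegative matrices}, J. Combin. Theory Ser. A \textbf{115} (2008).

\bibitem{Tro15} J.~A.~Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. \textbf{8} (2015); arXiv:1501.01571.

\bibitem{WG26} C.~Wang and A.~Gohari, \emph{Matrix $\Phi$-entropic measures of dependence}, arXiv:2610.29576.

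\bibitem{Wat18} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
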